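# From Covers to Frequency Vectors: How Much Must a Tree Remember for Background SHAP?

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-Dependent SHAP explains a decision tree using one stored number per node. Background SHAP needs a dataset. The Woodelf algorithm replaces this dataset by frequency vectors of decision patterns, which have $4^D$ entries in total for a complete tree of depth $D$. We ask how many bits a tree must store so that the Background SHAP values of *every* future consumer can be recovered to within $\varepsilon$.

We show that the frequency vectors can always be replaced by sparse ones occupying $(3\sqrt3/2)^D/\varepsilon\approx 2.598^D/\varepsilon$ bits, up to polynomial factors in $D$. The base $3\sqrt3/2$ is optimal among all data structures.

For trees that repeat no feature on a path, we determine the exact storage exponent for every error between $2^{-D}$ and $2^{-0.367D}$. At error $2^{-D}$, Woodelf's full vectors are optimal. At a small constant error, the answer lies between $2.177^D$ and $2.25^D$, up to polynomial factors. Thus even a coarse approximation of Background SHAP needs polynomially more storage than the tree itself. All lower bounds are unconditional.

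## 1 Introduction

SHAP attributes a prediction to the features of the row being explained, called the *consumer*. For decision trees it has two common variants (Lundberg et al. 2020). *Path-Dependent SHAP* uses the node covers, which count the training rows that reached each node and are saved with the model. *Background SHAP* fills in missing features from a dataset. A model deployed without that dataset must carry a summary of it, prepared before the consumers are known.

### 1.1 Covers and Frequency Vectors

Zern, Broelemann, and Kasneci (2023) showed that the background can be aggregated once for all consumers. Woodelf (Nadel and Wettenstein 2026) aggregates it into one *frequency vector* per leaf, and obtains Path-Dependent SHAP by substituting vectors derived from the covers. The two variants therefore differ only in what they remember about the data: about $2^D$ covers, or $4^D$ frequencies. We ask how much of this gap is necessary.

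### 1.2 Compressing the Background

WoodelfHD (Wettenstein, Nadel, and Boker 2026) lowers Woodelf's running time and working memory. It builds the same vectors one leaf at a time, so it still needs either the data or all the vectors. Filom et al. (2023) showed that, for oblivious trees, the statistics stored in the model already suffice.

For general models, one usually keeps a subsample of the rows, possibly chosen by kernel thinning (Baniecki et al. 2025). For a tree with $L$ leaves, the standard guarantee over all consumers uses $O(L/\varepsilon^2)$ random rows of $L$ bits each. On a complete tree this is again at least $4^D$ bits.

A single leaf poses a problem close to itemset-frequency sketching (Liberty et al. 2016; Chierichetti et al. 2026). In a tree, the errors of exponentially many leaves add up, and the tree determines which patterns a row can have at different leaves. To our knowledge, the resulting storage problem has not been studied.

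Several of our tools are borrowed. Rounding guided by a matrix factorization comes from discrepancy theory (Matoušek, Nikolov, and Talwar 2020; Phillips and Tai 2020). Hiding information in an eigenspace follows Li, Wang, and Woodruff (2021). Our constant-error lower bound uses Shannon's random coding argument.

### 1.3 Paper Outline and Our Contribution

Sect. 2 defines the problem. Sects. 3–5 present three results:

- **Sparse frequency vectors.** Every tree admits sparse vectors that can be substituted into Woodelf's formula. Their size has the optimal exponential base.
- **An exact trade-off.** For trees with no repeated feature on a path, we give matching upper and lower exponents over an interval of accuracies.
- **A separation from covers.** At a small constant error, storing $2^{0.12D}$ arbitrary bits per node is insufficient.

Table 1 compares the bounds. The longer proofs appear in Appendices A–D.

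| Task | This paper | State of the art |
|---|---|---|
| Any tree of depth $D$ | $O^*((3\sqrt3/2)^D/\varepsilon)$, optimal base | $O^*(4^D)$ |
| Any tree with $L$ leaves | $O^*(L^{3/2}/\varepsilon)$ | $O^*(\min\{L2^D,L^2/\varepsilon^2\})$ |
| No repeats, $2^{-D}\le\varepsilon\le2^{-0.367D}$ | exact exponent | $O^*(4^D)$ |
| No repeats, small constant $\varepsilon$ | between $2.177^D$ and $O^*(2.25^D)$ | $O^*(4^D)$ |

*Table 1: Storage in bits. $O^*$ hides polynomial factors in $D$ and $\log(1/\varepsilon)$.*

## 2 Decision Patterns and Summaries

Throughout, $T$ is a binary decision tree with threshold splits, $L$ leaves, at most $D$ splits per path, and leaf weights $w_l\in[-1,1]$. A tree is *simple* if no feature repeats on a root-to-leaf path. Every tree over binary features is simple once redundant splits are removed. Ensembles are handled tree by tree, with the errors adding up.

A *background* is a finitely supported distribution of rows $y$. For a consumer $c$, the profit of a feature set $S$ is $\mathbb E_y\,T(c_S,y_{\bar S})$. We write $\phi_i(c)$ for the Shapley value of feature $i$ in this game. Logarithms are binary, $H$ is the binary entropy, and $0<\varepsilon\le1$.

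**Definition 1 (Summary).** An *$\varepsilon$-summary* for $T$ encodes each background as a bit string of a fixed length. From $T$ and this string, a decoder must return $\phi_i(c)$ to within $\varepsilon$ for every $c$ and $i$. Running time is unrestricted. $\mathrm{Mem}(D,\varepsilon)$ is the least length that suffices for every tree of depth at most $D$. $\mathrm{Mem}_s(D,\varepsilon)$ is the same quantity for simple trees.

We use the merged patterns of WoodelfHD, written as sets.

**Definition 2 (Pattern and Frequency Vector).** Let $F_l$ be the set of features on the path to leaf $l$. The *pattern* $A_l(x)\subseteq F_l$ consists of the features on which row $x$ violates some condition of that path. The *frequency vector* of $l$ is $f_l[B]=\Pr_y[A_l(y)=B]$.

We write $A$ for a consumer pattern and $B$ for a background pattern, with sizes $a$ and $b$. For $t\in[0,1]$, we always put $s=1-t$. Define

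$$\omega(a,b)=\int_0^1 s^at^b\,dt=\frac{a!\,b!}{(a+b+1)!},\qquad K(A,B)=\omega(a,b)\,\mathbf 1[A\cap B=\emptyset].$$

Two disjoint patterns give the cube with positive variables $B$ and negated variables $A$. In this notation, Woodelf computes

$$\phi_i(c)=\sum_l w_l\sum_B M_i(A_l(c),B)\,f_l[B], \tag{1}$$

$$M_i(A,B)=K(A,B)\,(a+b+1)\left(\frac{\mathbf 1[i\in B]}{b}-\frac{\mathbf 1[i\in A]}{a}\right), \tag{2}$$

where $0/0=0$. Our upper bounds use the tree structure through three identities.

**Lemma 1.**

a) For all rows $c,y$, we have $\sum_l K(A_l(c),A_l(y))=1$.

b) Give the two outgoing edges of each inner node positive probabilities summing to 1. Let $\rho_{l,j}$ be the product of these probabilities over the splits on feature $j$ along the path to $l$. For $\theta\in[0,1]$, put
$$p_{l,\theta}(A)=\prod_{j\in F_l}\big(\theta\,\mathbf 1[j\notin A]+(1-\theta)\rho_{l,j}\big).$$
Then $\sum_l p_{l,\theta}(A_l(x))=1$ for every row $x$.

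c) In a complete simple tree of depth $D$, identify each $F_l$ with the levels $[D]$. For every row $x$, the map $l\mapsto A_l(x)$ is a bijection onto the subsets of $[D]$.

*Proof.* (a) Put each feature in $S$ independently with probability $t$. The row $(c_S,y_{\bar S})$ reaches $l$ with probability $s^at^b\,\mathbf 1[A\cap B=\emptyset]$. Sum over $l$ and integrate.

(b) Mark each feature independently with probability $\theta$. Walk from the root, following $x$ at marked features and the edge probabilities elsewhere. The walk ends at $l$ with probability $p_{l,\theta}(A_l(x))$.

(c) A path is determined by the levels at which it departs from the direction chosen by $x$. ∎

## 3 Sparse Frequency Vectors

Let $G=3\sqrt3/2$. The main step is to factor Woodelf's matrices so that the vectors belonging to any one row have small total length over the whole tree.

**Lemma 2 (Factorization).** Let $\Gamma=4(D+1)^2\min\{G^D,L^{3/2}\}$. For every tree there are numbers $\pi_l(A)>0$ and vectors $U_l(A,i),V_l(B)$ such that, for $A,B\subseteq F_l$ and $i\in F_l$,

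$$M_i(A,B)=\langle U_l(A,i),V_l(B)\rangle,\qquad \|U_l(A,i)\|\le\Gamma\pi_l(A),\qquad\|V_l(B)\|\le\pi_l(B),$$

and $\sum_l\pi_l(A_l(x))\le1$ for every row $x$.

The proof is in Appendix A. We combine the lemma with the Gram–Schmidt walk (Bansal et al. 2018). Given vectors $v_j$ of norm at most 1 and $x^0\in[-1,1]^n$, this randomized polynomial-time algorithm returns $x\in\{-1,1\}^n$ such that $Y=\sum_j(x_j-x^0_j)v_j$ satisfies $\mathbb E\,e^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for every vector $\theta$.

**Lemma 3 (Rounding).** Let $M(q,B)=\langle U_q,V_B\rangle$ be a matrix with $2^{O(D)}$ rows, where $\|V_B\|\le\beta_B$ and $\beta_B>0$. For every $f\ge0$ and $\delta>0$, there are integers $z_B\ge0$ such that $\hat f[B]=\delta z_B/\beta_B$ satisfies

$$\sum_Bz_B\le\frac1\delta\sum_B\beta_Bf[B]+O(1),\qquad |(M\hat f-Mf)_q|=O(\delta\sqrt D\,\|U_q\|)\quad\text{for all }q.$$

*Proof.* Round each $\beta_Bf[B]/\delta$ up or down by running the walk on the fractional parts, rescaled to $[-1,1]$, with the vectors $(V_B/\beta_B,1)/\sqrt2$. The subgaussian tail bound in the last coordinate gives the first claim. The same bound in the directions $(U_q,0)$, with a union bound over $q$, gives the second. For large enough constants, both hold with probability at least $1/2$. ∎

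> **Algorithm 1: SparsifyFrequencies**$(T,f,\varepsilon)$
> 1. Compute the factorization of Lemma 2.
> 2. Set $\delta=\varepsilon/(C\Gamma\sqrt D)$ for a large absolute constant $C$.
> 3. For each leaf $l$, round $f_l$ by Lemma 3 with $\beta_B=\pi_l(B)$.
> 4. Store each pair $(l,B)$ with its multiplicity $z_{l,B}$.

**Theorem 4.** For every tree and background, there are nonnegative vectors $\hat f_l$ with
$$O\big(D^{5/2}\min\{G^D,L^{3/2}\}/\varepsilon\big)$$
nonzero entries in total, such that substituting them into Formula 1 changes every $\phi_i(c)$ by at most $\varepsilon$. They can be stored in $O(D)$ times that many bits.

*Proof.* Use Algorithm 1. For every consumer and feature, the error is at most
$$O(\delta\sqrt D)\,\Gamma\sum_l\pi_l(A_l(c))\le\varepsilon .$$
The total multiplicity is at most
$$\frac1\delta\,\mathbb E_y\sum_l\pi_l(A_l(y))+O(L)\le\frac1\delta+O(L).$$
Each copy of a pair $(l,B)$ takes $O(D)$ bits. The decoder recomputes $\pi$ from $T$. ∎

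## 4 The Exact Trade-off

For $\kappa\in[0,1/2]$, define

$$\eta(\kappa)=\min_{\kappa\le\alpha\le1/2}\left[1+2\alpha-H(\alpha)-(1-\alpha-\kappa)\,H\!\left(\frac{\alpha-\kappa}{1-\alpha-\kappa}\right)\right], \tag{3}$$

where the last term is 0 at $\alpha=\kappa=1/2$. Let $\kappa^*=(3-\sqrt3)/6$. Appendix B shows that $\eta$ is continuous and increases from $\eta(\kappa^*)\approx0.3666$ to $\eta(1/2)=1$, and that

$$1+H(\kappa^*)-\eta(\kappa^*)=\log G. \tag{4}$$

**Theorem 5.** For every fixed $\kappa\in[\kappa^*,1/2]$,
$$\mathrm{Mem}_s\big(D,\,2^{-\eta(\kappa)D}\big)=2^{(1+H(\kappa))D+o(D)}.$$

| $\kappa$ | $\kappa^*$ | $0.3$ | $0.4$ | $0.5$ |
|---|---|---|---|---|
| Error | $2^{-0.367D}$ | $2^{-0.542D}$ | $2^{-0.759D}$ | $2^{-D}$ |
| Bits | $2^{1.744D}$ | $2^{1.881D}$ | $2^{1.971D}$ | $2^{2D}$ |

*Table 2: Points on the curve of Theorem 5, with rounded exponents.*

The optimal summary has two parts. It keeps the components of each frequency vector of degree at most $\kappa D$ to high precision, and it applies Lemma 3 to the rest (Appendix B). The lower bound hides information in degrees just below $\kappa D$ (Appendix C).

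**Corollary 6.** No bound of the form $\mathrm{Mem}(D,\varepsilon)=O^*(\gamma^D/\varepsilon)$ holds with $\gamma<3\sqrt3/2$. Moreover, $\mathrm{Mem}(D,2^{-D})=4^{D+o(D)}$.

*Proof.* At $\kappa=\kappa^*$, Theorem 5 and Formula 4 give $\mathrm{Mem}_s=G^{D+o(D)}/\varepsilon$. At $\kappa=1/2$, the theorem gives the lower bound $4^{D-o(D)}$. Woodelf's vectors attain it for every tree, with $O(D)$ bits per entry. ∎

## 5 Beyond Covers

One might hope that a few extra statistics per node would give a coarse approximation of Background SHAP. The next theorem, proved in Appendix D, rules this out.

**Theorem 7.**

a) $\mathrm{Mem}_s(D,\varepsilon)=O\big(D^5(9/4)^D/\varepsilon^2\big)$.

b) For every $1<\gamma<\sqrt{128/27}\approx2.1773$, there is a constant $\varepsilon>0$ such that $\mathrm{Mem}_s(D,\varepsilon)\ge\gamma^D$ for all large $D$.

In terms of $L=2^D$, a small constant error costs between $L^{1.12}$ and $L^{1.17}$ bits for large $D$. The lower bound holds for datasets of $O(L)$ rows, whose covers take only $O(L\log L)$ bits.

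## 6 Conclusion

We measured what a tree must remember in order to give Background SHAP values to all consumers. The optimal base in a bound of the form $\gamma^D/\varepsilon$ is $3\sqrt3/2$. Woodelf's frequency vectors cannot be compressed polynomially at error $2^{-D}$, and summaries the size of the covers fail already at constant error.

These results are asymptotic and concern storage only. The hard trees have about as many features as leaves, and the lower bounds use the requirement that one summary serve every consumer. For simple trees, the exact exponent remains open above error $2^{-\eta(\kappa^*)D}$. We also leave open whether repeated features change the interior of the curve in Theorem 5. They do not change its endpoints.

## References

Baniecki, H.; Casalicchio, G.; Bischl, B.; and Biecek, P. 2025. Efficient and Accurate Explanation Estimation with Distribution Compression. *ICLR*.

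Bansal, N.; Dadush, D.; Garg, S.; and Lovett, S. 2018. The Gram–Schmidt Walk: A Cure for the Banaszczyk Blues. *STOC*.

Chierichetti, F.; Giacchini, M.; Kumar, R.; Panconesi, A.; Tani, E.; and Tomkins, A. 2026. Sketching Intersection Profiles: A Simple Proof and Three Applications. arXiv:2606.13182.

Filmus, Y. 2016. An Orthogonal Basis for Functions over a Slice of the Boolean Hypercube. *Electronic Journal of Combinatorics*.

Filom, K.; Miroshnikov, A.; Kotsiopoulos, K.; and Ravi Kannan, A. 2023. On Marginal Feature Attributions of Tree-Based Models. arXiv:2302.08434.

Li, Y.; Wang, R.; and Woodruff, D. P. 2021. Tight Bounds for the Subspace Sketch Problem with Applications. *SIAM Journal on Computing*.

Liberty, E.; Mitzenmacher, M.; Thaler, J.; and Ullman, J. 2016. Space Lower Bounds for Itemset Frequency Sketches. *PODS*.

Linial, N.; and Shraibman, A. 2009. Lower Bounds in Communication Complexity Based on Factorization Norms. *Random Structures & Algorithms*.

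Lundberg, S. M.; et al. 2020. From Local Explanations to Global Understanding with Explainable AI for Trees. *Nature Machine Intelligence*.

Matoušek, J.; Nikolov, A.; and Talwar, K. 2020. Factorization Norms and Hereditary Discrepancy. *International Mathematics Research Notices*.

Nadel, A.; and Wettenstein, R. 2026. From Decision Trees to Boolean Logic: A Fast and Unified SHAP Algorithm. *AAAI*. arXiv:2511.09376.

Owen, G. 1972. Multilinear Extensions of Games. *Management Science*.

Phillips, J. M.; and Tai, W. M. 2020. Near-Optimal Coresets of Kernel Density Estimates. *Discrete & Computational Geometry*.

Wettenstein, R.; Mitchell, R.; and Yu, P. 2026. Quadrature-TreeSHAP: Depth-Independent TreeSHAP and Shapley Interactions. arXiv:2605.04497.

Wettenstein, R.; Nadel, A.; and Boker, U. 2026. WOODELF-HD: Efficient Background SHAP for High-Depth Decision Trees. arXiv:2604.10569.

Zern, A.; Broelemann, K.; and Kasneci, G. 2023. Interventional SHAP Values and Interaction Values for Piecewise Linear Regression Trees. *AAAI*.

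## A Factoring the Shapley Matrices, with Proofs

Put $X_j=\mathbf 1[j\notin A]$ and $Y_j=\mathbf 1[j\notin B]$. Then

$$K(A,B)=\int_0^1\prod_{j\in F_l}(tX_j+sY_j)\,dt. \tag{5}$$

We factor each term of the product, take tensor products, and integrate.

### A.1 A Single Feature

Call a triple $(c_{11},c_{10},c_{01})$ *feasible* if there are vectors $u_0,u_1,v_0,v_1$ of norm at most 1 with $\langle u_X,v_Y\rangle=c_{XY}$, where $c_{00}=0$.

**Lemma 8.** The side lengths of a triangle with circumdiameter at most 1 form a feasible triple. So does every entrywise smaller nonnegative triple.

*Proof.* Let $\Delta$ be the circumdiameter, and let $\varphi,\psi$ be the angles opposite $c_{10},c_{01}$. By the law of sines, we can take
$$u_0=(1,0),\quad u_1=(\cos\varphi,\sin\varphi),\quad v_0=\Delta(0,1),\quad v_1=\Delta(\sin\psi,\cos\psi).$$
Negating $u_0$ flips only the sign of $c_{01}$, negating $v_0$ flips only $c_{10}$, and negating both $u_1$ and $v_0$ flips only $c_{11}$. Weighted direct sums show that the feasible set is convex. It therefore contains the whole box spanned by these sign changes. ∎

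**Lemma 9.** Let $t\in(0,1)$, let $r\ge1$ be an integer, and let $\rho=2^{-r}$. The following triple is feasible:
$$c_{XY}=\frac{tX+sY}{G^r\left(\frac{2t}3X+(1-\frac{2t}3)\rho\right)\left(\frac{2s}3Y+(1-\frac{2s}3)\rho\right)}.$$

*Proof.* We consider two cases.

1. **$r=1$.** Put $e=s-t$, $z=e^2<1$ and $E=(4-z)(16-z)$. Multiplying the triple by $E/(4\sqrt3)$ gives
$$\ell_{11}=2(4-z),\quad \ell_{10}=(1-e)(2+e)(4+e),\quad \ell_{01}=(1+e)(2-e)(4-e).$$
Here $\ell_{01}+\ell_{10}=16-10z$ and $\ell_{01}-\ell_{10}=2e(2+z)$, so
$$(\ell_{01}+\ell_{10})^2-\ell_{11}^2=96(1-z)(2-z),$$
$$\ell_{11}^2-(\ell_{01}-\ell_{10})^2=4(1-z)(16+4z+z^2).$$
Both quantities are positive, so the lengths form a triangle. By Heron's formula, their product is 16 times its squared area. The circumdiameter is the product of the sides, $2(4-z)(1-z)E$, divided by twice the area. Undoing the scaling gives
$$\Delta^2=\frac{2(4-z)^2}{(2-z)(16+4z+z^2)}.$$
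The denominator exceeds the numerator by $z(8-4z-z^2)\ge0$, so Lemma 8 applies.

2. **$r\ge2$.** Put $g=(G/2)^r=(27/16)^{r/2}$. Then
$$c_{01}=\frac{9s}{g\,\big(3\rho+(2+4\rho)s+4(1-\rho)s^2\big)}\le\frac9{Q(r)},\qquad Q(r)=g\,(2+4\rho+6\sqrt\rho).$$
The inequality uses AM–GM and $1-\rho\ge3/4$. The function $Q$ is a positive combination of exponentials in $r$, and hence convex. Since $Q(2)=81/8$ and $Q(3)>10.13>Q(2)$, we get $c_{01}\le8/9$ for all integers $r\ge2$. By symmetry, $c_{10}\le8/9$.

   The denominator of $c_{11}$ is concave in $t$, so it is smallest at $t\in\{0,1\}$. This gives $c_{11}\le3/(g(2+\rho))$. The bound equals $64/81$ at $r=2$ and is below $3/4$ for $r\ge3$.

   The triangle with sides $16\sqrt{17}/81,\ 8/9,\ 8/9$ has circumdiameter 1 and dominates our triple, so Lemma 8 applies. ∎

### A.2 Proof of Lemma 2

All integrands below are polynomials of degree at most $2D$. The $(D+1)$-point Gauss–Legendre rule integrates them exactly, with positive weights and nodes in $(0,1)$. Wettenstein, Mitchell, and Yu (2026) use such rules for Path-Dependent SHAP. To integrate a factorization, we concatenate its vectors at these nodes, scaled by the square roots of the weights.

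**Step 1: factoring $K$ in terms of depth.** Use fair edge probabilities in Lemma 1(b), so a feature split $r$ times on the path has $\rho_{l,j}=2^{-r}$. By Lemma 9 and tensor products, the integrand of Formula 5 is an inner product of vectors with norms at most $G^Dp_{l,2t/3}(A)$ and $p_{l,2s/3}(B)$. Define
$$\pi_l(A)=\int_0^1p_{l,2t/3}(A)\,dt=\int_0^1p_{l,2s/3}(A)\,dt .$$
By Lemma 1(b), $\sum_l\pi_l(A_l(x))=1$.

Each of these integrands $P$ is a product of at most $D$ affine functions that are nonnegative on $[0,1]$. Hence $P=\sum_kc_k\binom Dkt^ks^{D-k}$ with all $c_k\ge0$, and $\max P\le\sum_kc_k=(D+1)\int P$. It follows that $\int P^2\le(D+1)(\int P)^2$. After integrating and rescaling, $K$ has a factorization with norms at most $(D+1)G^D\pi_l(A)$ and $\pi_l(B)$.

**Step 2: factoring $K$ in terms of leaves.** This step is in the spirit of factorizations of communication protocols (Linial and Shraibman 2009). Give each edge a probability proportional to the number of leaves below it. Then $\prod_j\rho_{l,j}=1/L$. For a single feature,
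$$\sqrt\rho\,(tX+sY)=\big\langle(\sqrt t\,X,\sqrt{s\rho}),\ (\sqrt{t\rho},\sqrt s\,Y)\big\rangle .$$
The tensor products of these vectors have squared norms $p_{l,t}(A)$ and $p_{l,s}(B)$. Define
$$\pi_l(A)=\Big(\frac1L\int_0^1p_{l,t}(A)\,dt\Big)^{1/2}.$$
Lemma 1(b) and Cauchy–Schwarz give $\sum_l\pi_l(A_l(x))\le1$. After integrating and rescaling, $K$ has a factorization with norms at most $L^{3/2}\pi_l(A)$ and $\pi_l(B)$.

**Step 3: from $K$ to $M_i$.** The remaining factors of Formula 2 are
$$a+b+1=\big\langle(a+1,D+1),\ (1,\tfrac b{D+1})\big\rangle,$$
$$\frac{\mathbf 1[i\in B]}b-\frac{\mathbf 1[i\in A]}a=\big\langle(\mathbf 1_{\{i\}},-\tfrac{\mathbf 1[i\in A]}a),\ (\tfrac1b\mathbf 1_B,1)\big\rangle .$$
The first of these four vectors has norm at most $\sqrt2(D+1)$, and the others have norm at most $\sqrt2$. Tensor them with the better of Steps 1 and 2 and rescale. This costs a factor $4(D+1)$. ∎

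## B The Upper Bound of Theorem 5

### B.1 The Disjointness Matrix

We use the standard decomposition of functions on the $a$-subsets of $[D]$ (see Filmus 2016). Inner products are taken with respect to the uniform distribution. The space is an orthogonal sum of subspaces $W_{a,j}$, for $0\le j\le\min(a,D-a)$. The subspace $W_{a,j}$ has dimension $\mu_j=\binom Dj-\binom D{j-1}\ge\binom Dj/(D+1)$. It is spanned by the functions
$$\chi(A)=\prod_{r=1}^j\big(\mathbf 1[i_r\in A]-\mathbf 1[i'_r\in A]\big)$$
with $2j$ distinct indices.

For $a+b\le D$, let $(Pg)(A)$ be the mean of $g(B)$ over the $b$-sets $B$ disjoint from the $a$-set $A$. With $(x)_j$ denoting the falling factorial, put
$$\lambda_j(a,b)=\sqrt{\frac{(a)_j\,(b)_j}{(D-a)_j\,(D-b)_j}}.$$
The next lemma is classical. We include its short proof.

**Lemma 10.** If $a=b$, then $P$ acts on $W_{a,j}$ as the scalar $(-1)^j\lambda_j(a,a)$. In general, there are vectors $\psi_j(A),\xi_j(B)\in\mathbb R^{\mu_j}$ of norm $\sqrt{\mu_j}$ such that

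$$\mathbf 1[A\cap B=\emptyset]=\frac{\binom{D-a}b}{\binom Db}\sum_{j\le\min(a,b)}\lambda_j(a,b)\,\langle\psi_j(A),\xi_j(B)\rangle. \tag{6}$$

*Proof.* If $A$ contains both elements of a pair $\{i_r,i'_r\}$, then $\chi(B)=0$ for every disjoint $B$. If it contains neither, swapping them shows that $(P\chi)(A)=0$. Otherwise, $\chi(B)=(-1)^j\chi(A)$ when $B$ contains the other $j$ indices, and $\chi(B)=0$ when it does not. Thus $P\chi=0$ for $j>a$, and otherwise
$$P\chi=(-1)^j\frac{(b)_j}{(D-a)_j}\,\chi .$$

The adjoint of $P$ is the same operator with $a$ and $b$ exchanged, so $P^*P=\lambda_j^2$ on $W_{b,j}$. Let $\xi_j$ list an orthonormal basis of $W_{b,j}$. Then $\psi_j=P\xi_j/\lambda_j$ lists an orthonormal basis of $W_{a,j}$, and Formula 6 is the singular value decomposition of $P$.

Both subspaces are invariant under permutations of $[D]$. Hence $\|\psi_j(A)\|^2$ and $\|\xi_j(B)\|^2$ are constant, and equal to their mean $\mu_j$. ∎

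### B.2 The Exponent

Let $\Lambda_j$ be the maximum of $2^{-D}\binom D{a+b}\lambda_j(a,b)$ over $a,b\ge j$ with $a+b\le D$. Put $\Phi(\kappa)=1+H(\kappa)-\eta(\kappa)$.

**Lemma 11.**

a) Uniformly in $j\le D/2$, we have $\Lambda_j=2^{-\eta(j/D)D+o(D)}$. The same holds if the maximum is restricted to $a=b$.

b) The function $\eta$ is continuous and convex, with $\eta(0)=0$ and $\eta(1/2)=1$.

c) The function $\Phi$ is concave, and attains its maximum $\log G$ at $\kappa^*$.

*Proof.* (a) Fix $a+b$ and let $q=D-a-b$. Then
$$\lambda_j(a,b)^2=\prod_{r=0}^{j-1}\frac{a-r}{a-r+q}\cdot\frac{b-r}{b-r+q}.$$
Since $x/(x+q)$ is log-concave, the maximum is attained with $|a-b|\le1$. Replacing $(a,a+1)$ by $(a,a)$ changes the objective by a factor polynomial in $D$. For $a=b$, the objective equals
$$2^{-D}\binom Da\binom{D-a-j}{a-j}\Big/\binom{2a}a .$$
The entropy estimate for binomial coefficients now gives Formula 3. The estimate is uniform because the bracket in Formula 3 is continuous on a compact triangle.

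(b) The same fact gives continuity. The bracket is jointly convex in $(\alpha,\kappa)$, because $(x,y)\mapsto xH(y/x)$ is concave. Hence $\eta$ is convex. At $\kappa=0$ the bracket is $1-H(2\alpha)$, whose minimum is 0. At $\kappa=1/2$ it is 1.

(c) Let $\Psi(\alpha,\kappa)$ be $1+H(\kappa)$ minus the bracket. It is concave, $\Phi=\max_\alpha\Psi$, and
$$\partial_\alpha\Psi=\log\frac{(1-\alpha)(1-2\alpha)^2}{4\alpha(\alpha-\kappa)(1-\alpha-\kappa)},\qquad\partial_\kappa\Psi=\log\frac{(1-\kappa)(\alpha-\kappa)}{\kappa(1-\alpha-\kappa)}.$$
At $(1/3,\kappa^*)$ we have $\alpha-\kappa=(\sqrt3-1)/6$ and $1-\alpha-\kappa=(\sqrt3+1)/6$, so both derivatives vanish. Finally,
$$\Psi=\alpha\,\partial_\alpha\Psi+\kappa\,\partial_\kappa\Psi+\log\frac{1-\alpha-\kappa}{(1-\kappa)(1-\alpha)(1-2\alpha)},$$
which equals $\log(3\sqrt3/2)$ at that point. ∎

Part (c) gives Formula 4, and with it $\eta(\kappa^*)>0$. By part (b), it follows that $\eta(\kappa')<\eta(\kappa)$ whenever $\kappa'<\kappa$ and $\kappa\ge\kappa^*$.

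### B.3 The Summary

Make the simple tree complete by adding splits on fresh features that do not affect its output. This preserves the Shapley values.

For $a+b\le D$, let $Z$ be the matrix in Formula 6. By Formula 2, it suffices to approximate $Zg$ at every leaf for $D+1$ vectors $g$ indexed by $b$-sets. These are $f_l[B]$, and $\mathbf 1[i\in B]f_l[B]$ for $i\in[D]$. An error in $(Zg)(A)$ enters Formula 1 with a coefficient of magnitude at most $(D+1)\omega(a,b)$. There are $O(D^3)$ choices of $a$, $b$ and the type of $g$. We build a separate summary for each.

Let $k=\lfloor\kappa D\rfloor$, and split Formula 6 into two parts.

1. **Terms with $j\le k$.** At each leaf, store the vectors $\sum_Bg[B]\xi_j(B)$. Over all leaves, they have at most $2^D\binom Dk$ coordinates, each of magnitude at most $2^{D/2}$. With $O(D)$ bits per coordinate, the total error in Formula 1 is below $4^{-D}$.

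2. **Terms with $j>k$.** By concatenation and rescaling, their sum has a factorization with
$$\|V_B\|\le1,\qquad\|U_A\|\le\frac{\binom{D-a}b}{\binom Db}\sum_{j>k}\lambda_j\mu_j .$$
Apply Lemma 3 at each leaf with $\beta_B=1$ and $\delta=\binom Db/N$, where $N$ is chosen below. By Lemma 1(c), $\sum_l\sum_{|B|=b}f_l[B]=\binom Db$. The total multiplicity is therefore at most $N+O(2^D)$.

By Lemma 1(c), a consumer has a pattern of size $a$ at exactly $\binom Da$ leaves. Also,

$$\binom Da\binom{D-a}b\,\omega(a,b)=\frac1{a+b+1}\binom D{a+b}. \tag{7}$$

The error from the second part is thus at most
$$\frac{D^{O(1)}}N\binom D{a+b}\sum_{j>k}\lambda_j\mu_j\ \le\ \frac{D^{O(1)}}N\max_{j>k}\,2^D\binom Dj\Lambda_j\ \le\ \frac{2^{\Phi(\kappa)D+o(D)}}N .$$
The last step uses Lemma 11, by which $\Phi$ is nonincreasing on $[\kappa^*,1/2]$. A suitable $N=2^{(1+H(\kappa))D+o(D)}$ makes the total error at most $2^{-\eta(\kappa)D}$. Both parts then fit in $2^{(1+H(\kappa))D+o(D)}$ bits. ∎

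## C The Lower Bound of Theorem 5

### C.1 The Hard Tree

Define the *distance* between two backgrounds as the largest difference between their values $\phi_i(c)$, over all $c$ and $i$.

If $J$ backgrounds are at pairwise distance more than $4\varepsilon$, then an $\varepsilon$-summary needs $\log J$ bits, even when it only has to handle datasets of $O(L/\varepsilon^2)$ rows. Indeed, the tree distinguishes at most $2^L$ consumers, and the Shapley value against a single row lies in $[-2,2]$. By Hoeffding's inequality, every background is within distance $\varepsilon$ of such a dataset. These datasets are more than $2\varepsilon$ apart, so they need distinct encodings.

Let $d=D-3$, and let all features take values $\pm1$. The hard tree has three layers:

1. The root splits on a feature $i_0$. Its $-1$ branch is a leaf of weight 0.
2. Its $+1$ branch is a complete tree of depth $d$, with a separate *routing feature* at every inner node.
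3. Each of the $2^d$ exits $u$ of that tree leads to a subtree of depth 2, which outputs the product $\sigma_u\tau_u$ of two new features.

Fix a list of assignments $y$ to the routing features, and numbers $g_u(y)\in[-1,1]$ for each exit and each list entry. The background $\mathcal B_g$ sets $i_0=-1$ and draws $y$ uniformly from the list. It then draws each $\tau_u$ with mean $g_u(y)$ and each $\sigma_u$ with mean 0, independently.

Let $A_u(\cdot)\subseteq[d]$ denote the pattern along the routing path to $u$. Put $K'(A,B)=\omega(a+1,b+1)\,\mathbf 1[A\cap B=\emptyset]$.

**Lemma 12.** Let $x$ be a uniformly random routing assignment. The distance between $\mathcal B_g$ and $\mathcal B_{g'}$ is at least

$$\mathbb E_x\sum_u\Big|\,\mathbb E_y\big[K'(A_u(x),A_u(y))\,(g_u(y)-g'_u(y))\big]\Big|. \tag{8}$$

*Proof.* Take a consumer with $i_0=+1$, routing assignment $x$, all $\tau_u=1$, and signs $\sigma_u$ to be chosen. By Owen (1972), $\phi_{i_0}$ is the integral over $t\in[0,1]$ of the expected marginal contribution of $i_0$ to a set containing each other feature independently with probability $t$.

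Without $i_0$, the profit is 0. With $i_0$, and given $y$, exit $u$ is reached with probability $s^at^b\,\mathbf 1[A\cap B=\emptyset]$. The expected output there is $(t+sg_u(y))\,t\sigma_u$. The two values of $\phi_{i_0}$ therefore differ by
$$\sum_u\sigma_u\,\mathbb E_y\big[K'(A_u(x),A_u(y))\,(g_u(y)-g'_u(y))\big].$$
Choose the signs $\sigma_u$ to make every term nonnegative, and average over $x$. ∎

### C.2 Packing an Eigenspace

Fix $0<\kappa'<\kappa$ and let $k=\lfloor\kappa'd\rfloor$. We use Appendix B with $d$ in place of $D$. Choose $a\in[k,d/2]$ to maximize $\binom d{2a}\lambda_k(a,a)$.

Consider the functions $h(u,A)$ on pairs of an exit and an $a$-set such that every $h(u,\cdot)$ lies in $W_{a,k}$. They form a space of dimension $n=2^d\mu_k$. Let $e_1,\dots,e_n$ be an orthonormal basis under the uniform distribution on pairs. By symmetry, $\sum_re_r(u,A)^2=n$ at every pair.

For $\nu\in\{-1,1\}^n$, put
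$$h_\nu=\frac1{3\sqrt{dn}}\sum_r\nu_re_r .$$
For a random $\nu$, Hoeffding's inequality gives $\Pr[|h_\nu(u,A)|>1]\le2e^{-9d/2}$. There are at most $4^d$ pairs, so at least half of all $\nu$ satisfy $\|h_\nu\|_\infty\le1$.

A Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ points. We can therefore greedily select at least $e^{n/8}/2$ of these $\nu$ at pairwise Hamming distance at least $n/4$. Any two selected functions satisfy
$$\mathbb E|h_\nu-h_{\nu'}|\ge\tfrac12\,\mathbb E(h_\nu-h_{\nu'})^2\ge\frac1{18d}.$$

Let the list contain all routing assignments, so that $A_u(x)$ and $A_u(y)$ are uniform subsets of $[d]$. Set $g_u(y)=h_\nu(u,A_u(y))$ if $|A_u(y)|=a$, and $g_u(y)=0$ otherwise. In Formula 8, keep only the terms with $|A_u(x)|=a$. By Lemma 10, their total is
$$2^{-d}\binom da\binom{d-a}a\,\omega(a+1,a+1)\,\lambda_k(a,a)\ \mathbb E|h_\nu-h_{\nu'}|.$$

We have $\omega(a+1,a+1)\ge\omega(a,a)/6$. By Formula 7 and Lemma 11(a), the total is at least $2^{-\eta(\kappa')d-o(d)}$. Since $\eta(\kappa')<\eta(\kappa)$, this exceeds $4\cdot2^{-\eta(\kappa)D}$ for large $D$.

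A summary therefore needs $\Omega(n)=2^{(1+H(\kappa'))D-o(D)}$ bits. Letting $\kappa'\to\kappa$ completes the proof of Theorem 5. ∎

## D Constant Error, with Proofs

### D.1 Proof of Theorem 7(a)

Complete the tree as in Appendix B.3. Round each $f_l[B]$ independently and without bias to an adjacent multiple of $\delta\binom Db$. By Lemma 1(c), the expected total multiplicity is $(D+1)/\delta$. Each rounding error has magnitude at most $\delta\binom Db$ and variance at most $\delta\binom Dbf_l[B]$.

Define
$$R(a)=(D+1)\sum_{b=0}^D\binom Db\omega(a,b),\qquad I_l(A,i)=\sum_B|M_i(A,B)|\,f_l[B].$$
Since $|M_i|\le(D+1)K$, the error at a triple $(l,A,i)$ is a sum of independent centered terms, each bounded by $\delta R(a)$. Its variance is at most $\delta R(a)I_l(A,i)$. There are at most $D4^D$ triples. By Bernstein's inequality, with probability at least $3/4$, every triple has error
$$O\Big(\sqrt{D\delta R(a)I_l(A,i)}+D\delta R(a)\Big).$$

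For any consumer $c$, Lemma 1(a) gives $\sum_lI_l(A_l(c),i)\le D+1$. Lemma 1(c) gives
$$\sum_lR(|A_l(c)|)=(D+1)\int_0^1\big((1+s)(1+t)\big)^D\,dt\le(D+1)(9/4)^D.$$
By Cauchy–Schwarz, the error in Formula 1 is
$$O\Big(\sqrt{D^3\delta(9/4)^D}+D^2\delta(9/4)^D\Big).$$

Take $\delta=\varepsilon^2/(CD^3(9/4)^D)$ for a large constant $C$. By Markov's inequality, some outcome also has total multiplicity $O(D/\delta)$. Each stored pair takes $O(D)$ bits. ∎

### D.2 Proof of Theorem 7(b)

We use the hard tree with a short random list. The list is short enough that a consumer and an exit usually single out one relevant row.

**Parameters.** Let $R_0=1-\frac34H(1/3)$, so that $2^{2R_0+1/2}=\sqrt{128/27}$. Fix a small $\zeta\in(0,1/5)$, and call a size *typical* if it is within $\zeta d$ of $d/4$. By the entropy estimate, typical $a,b$ and large $d$ satisfy

$$2^{-d}\binom{d-a}b\le2^{-(R_0-\zeta')d},\qquad\omega(a+1,b+1)\le\binom{a+b}a^{-1}\le2^{-(1/2-\zeta')d}, \tag{9}$$

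where $\zeta'>0$ tends to 0 with $\zeta$. Draw $m=\lceil2^{(R_0-2\zeta')d}\rceil$ independent uniform routing assignments $y_1,\dots,y_m$.

Call a pair $(u,j)$ *active* if $|A_u(y_j)|$ is typical. Call a triple $(x,u,j)$ *good* if:

- $(u,j)$ is active;
- $|A_u(x)|$ is typical;
- no other active pair $(u,j')$ has $A_u(y_{j'})$ disjoint from $A_u(x)$.

Define
$$q_{u,j}=\frac1m\,\mathbb E_x\big[K'(A_u(x),A_u(y_j))\,\mathbf 1[(x,u,j)\text{ is good}]\big],\qquad q=\sum_{u,j}q_{u,j}.$$

Let $g_u(y_j)$ be an arbitrary sign on active pairs, and 0 on the other pairs. At a good triple with $K'>0$, only row $j$ contributes to the inner expectation of Formula 8. The distance between two such backgrounds is therefore at least

$$2\sum_{u,j}q_{u,j}\,\mathbf 1[g_u(y_j)\ne g'_u(y_j)]. \tag{10}$$

**Each weight is small.** Sum over the typical sizes of $A_u(x)$ and apply Formula 9, with $a$ and $b$ exchanged in the first bound. This gives
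$$q_{u,j}\le q_{\max}:=(d+1)\,2^{-(2R_0+1/2-4\zeta')d}.$$

**The total weight is constant.** Draw $t$ uniformly from $[0,1]$, and put each routing feature in $S$ independently with probability $t$. Let $u$ be the exit reached by $(x_S,(y_1)_{\bar S})$. Averaging over the list as well, we have
$$\mathbb E\,q=\mathbb E\big[ts\,\mathbf 1[(x,u,1)\text{ is good}]\big].$$

Every level of the walk meets a fresh feature. Given $t$, the sizes $|A_u(x)|$ and $|A_u(y_1)|$ are thus binomial with parameters $(d,s/2)$ and $(d,t/2)$. For $|t-1/2|\le\zeta$, both are typical with probability $1-o(1)$.

The other rows are independent of $(x,u)$. By Formula 9, the probability that one of them violates the third condition is at most $m(d+1)2^{-(R_0-\zeta')d}=o(1)$. Since $ts>1/5$ on this interval, $\mathbb E\,q\ge\zeta/3$ for large $d$. Fix a list with $q\ge\zeta/3$.

**Packing.** Fix signs $g'$ and draw the signs $g$ uniformly. By Hoeffding's inequality, Formula 10 is at most $q/2$ with probability at most
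$$\exp\Big(-\frac{q^2}{8\sum_{u,j}q_{u,j}^2}\Big)\le\exp\Big(-\frac q{8q_{\max}}\Big).$$
Greedy selection gives at least $\exp(q/(8q_{\max}))$ backgrounds at pairwise distance at least $\zeta/6$. For $\varepsilon=\zeta/25$, a summary therefore needs
$$\Omega(\zeta/d)\cdot2^{(2R_0+1/2-4\zeta')d}$$
bits. For small enough $\zeta$ and large $D$, this exceeds $\gamma^D$. ∎
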